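# When Flow Matching Is Optimal Transport: A Classification of Uniform Finite Targets for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Flow Matching (FM) and Optimal Transport (OT) both route noise samples to the points of a finite dataset. The two routings coincide on some symmetric examples and differ on others. We determine all cases of agreement, in every dimension, for standard Gaussian noise, independent pairing and equally weighted data points. FM equals OT if and only if the dataset is an orthogonal product of collinear sets and orbits of finite reflection groups. On every other such dataset, the routings differ with positive probability and FM has strictly larger cost. No general-position or boundary-regularity assumption is needed. The proof continues the routing boundaries to complex time, where a failure of symmetry produces an exponentially small term that a flat boundary cannot absorb.

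**Keywords:** Flow Matching, Semi-Discrete Optimal Transport, Reflection Groups

## 1. Introduction

Flow Matching generates data by integrating a velocity field that carries noise to a target distribution [3, 4]. For a finite dataset this field is explicit, and almost every trajectory ends at a data point. FM therefore partitions the noise space. Quadratic OT gives a second partition, with the same masses and with flat boundaries.

Han and Lee [1] compare these routings near the four vertices of a square, where they coincide. Under three hypotheses on the boundaries, they show that moving one vertex changes the routing at first order and the cost at second order. Their analysis suggests that agreement is fragile, but it covers one family of datasets. The underlying question remains: **on which datasets does FM route the noise exactly as OT does?**

We answer it for all equally weighted finite datasets. (i) We show that agreement forces **local symmetry**: the atoms around each codimension-two junction form a rectangle or a dihedral orbit. (ii) We show that it forces **global structure**: every boundary lies on a mirror of the whole dataset or extends to a complete hyperplane. (iii) We deduce a **necessary and sufficient condition** for agreement, stated in Section 3.1.

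## 2. Related Work

**Flow maps and optimal transport.** Kim and Milman [5] gave a sufficient condition for their heat-flow map to be optimal, covering one-dimensional and radial measures. They could not exclude that optimality fails along the flow and is recovered in the limit. Khrulkov et al. [6] conjectured that the diffusion encoder is always optimal. Counterexamples to optimality are due to Tanana [7] and, for a standard Gaussian source, to Lavenant and Santambrogio [8]. Pierret et al. [2] gave semi-discrete counterexamples. Höppe et al. [9] used reflections to prove invariance of Voronoi cells for symmetric data. The sufficiency half of our theorem combines the observations of [5, 9]. The new part is necessity, which assumes optimality of the terminal map only.

**Late-time and complex-time dynamics.** The link between FM and the distance to the data is studied in [10], and the relevant critical points are those of the flow complex [11]. We also borrow two ideas from dynamical systems. One is Ilyashenko's use of complex continuation to turn smallness into exact vanishing [12]. The other is the computation of exponentially small separatrix splitting [13].

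## 3. Proposed Method

Section 3.1 states the theorem. Section 3.2 finds the limits of boundary trajectories. Section 3.3 studies a planar model in complex time. Sections 3.4 and 3.5 apply it to the nearby and the distant atoms, and Section 3.6 completes the classification.

### 3.1 Setup

Let $X$ be uniform on a finite set $\mathcal A\subset\mathbb R^n$ of *atoms*, and let $X_0\sim\mathcal N(0,I_n)$ be independent of $X$. Exact FM integrates the velocity $\mathbb E[X-X_0\mid(1-t)X_0+tX=x]$. Substituting $u=t/(1-t)$ and $y=x/(1-t)$, as in [1], gives

$$\frac{dy}{du}=m:=\sum_a\pi_aa,\qquad \pi_a\propto e^{-|y-ua|^2/2},\qquad y(0)=z.\tag{1}$$

Put $T_{\rm FM}(z)=\lim y/u$, which exists by Lemma 1. Since $y(u)$ has the law of $X_0+uX$, this map transports $X_0$ to $X$. Translating or dilating $\mathcal A$ only changes variables. We also use $s=u^2/2$ and $\xi=uy$, with a dot for $d/ds$:

$$\dot\xi=m+\frac{\xi}{2s},\qquad \pi_a\propto e^{\langle\xi,a\rangle-s|a|^2}.\tag{2}$$

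Let $D=\Pr[T_{\rm FM}(X_0)\ne T_{\rm OT}(X_0)]$, and let $\Delta C$ be the excess quadratic cost of FM. The optimal map is unique [14], so $D=0$ if and only if $\Delta C=0$.

> **Theorem.** For standard Gaussian noise and the uniform law on a finite set $\mathcal A\subset\mathbb R^n$, we have $D=0$ if and only if the following holds. After a translation, there is an orthogonal decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_k$ with $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_k$, where for each $j$ either $\dim V_j=1$, or $\mathcal A_j$ is one orbit of a finite, possibly trivial, reflection group on $V_j$.

**Sufficiency.** Both maps factor over orthogonal products. On a line, $T_{\rm FM}$ is monotone and hence optimal. For an orbit, the flow preserves every mirror and therefore every chamber. A closed chamber contains exactly one atom, and that atom maximizes $\langle z,a\rangle$ for $z$ in the chamber. So $T_{\rm FM}$ is the gradient of a convex function. ∎

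**The OT diagram.** Write $T_{\rm OT}=\nabla\varphi$, where $\varphi(z)=\max_a(\langle a,z\rangle+h_a)$ and $h$ is unique up to a constant. Let $K_a$ be the closed cell of $a$, and put $S(z)=\{a:z\in K_a\}$. The sets $S(z)$ are the vertex sets of a polyhedral subdivision of $\operatorname{conv}\mathcal A$. We call its faces of dimension one and two *OT edges* and *OT polygons*. Their duals in noise space are *walls* and *junctions*.

**From now on we assume $D=0$.** We use two elementary facts.

*Monotonicity.* We have $D_\xi m=\Sigma\succeq0$, where $\Sigma$ is the covariance of $\pi$. Hence the distance in $y$ between two trajectories never decreases.

*Trapping.* The function $g=\log(\pi_a/\pi_b)$ satisfies $\dot g=\langle m-\frac{a+b}2,a-b\rangle+\frac g{2s}$. So once $\pi_a$ exceeds a fixed threshold near 1, it tends to 1. We then say that the trajectory is *trapped* by $a$. This is an open condition, so it implies $z\in\operatorname{int}K_a$. In particular, wall points are never trapped.

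**Conventions and standard tools.** The letters $\gamma>0$ and $\kappa\neq0$ denote constants that may change from line to line. *Exponentially small* means $O(e^{-\gamma|s|})$. We write $f\doteq g$ if $f/g-1$ is exponentially small. Let $\Pi=\{\operatorname{Im}s\ge0,\ |s|\ge K\}$ with $K$ large.

- **(P)** (Perron, Levinson [15].) Suppose $\dot Y=M(s)Y$, where $M(s)$ tends to a symmetric matrix. Each nonzero solution has size $e^{\lambda s+o(s)}$ for an eigenvalue $\lambda$, and its direction approaches that eigenspace. The exponents occur with the multiplicities of the eigenvalues. If $M$ converges exponentially fast, then $e^{-\lambda s}Y$ converges exponentially fast to a nonzero vector.
- **(H1)** A holomorphic function on $\Pi$ that is $e^{O(\sqrt{|s|})}$ at most, and is exponentially small on one real half-line, vanishes identically. Indeed, map $\Pi$ to the upper half-plane by $s+K^2/s$ and multiply by $e^{-C\sqrt{-is}}$. A nonzero bounded holomorphic function there satisfies $\int\log|f(x)|(1+x^2)^{-1}dx>-\infty$ [16].
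- **(H2)** (Two-constants theorem [17].) If $f$ is holomorphic with $|f|\le1$ on the unit disc and $|f|\le\epsilon$ on $[0,1)$, then $|f|\le\epsilon^{\alpha(r)}$ on the disc of radius $r<1$. Here $\alpha(r)>0$, and $\alpha(r)\to1$ as $r\to0$.

### 3.2 Limits of boundary trajectories

Let $N(c)$ be the set of atoms nearest to $c$. Call $c$ *critical* if $c\in\operatorname{conv}N(c)$. A critical point is determined by $N(c)$, so there are finitely many.

**Lemma 1.** *For any finite $\mathcal A$ and any $z$, the point $x=y/u$ converges to a critical point.*

*Proof.* In the time $\tau=\log u$ we have $dx/d\tau=m-x=\nabla G$, where $G=u^{-2}\log\sum_ae^{-u^2|x-a|^2/2}$. Also $|\partial_\tau G|\le2u^{-2}\log|\mathcal A|$. For $\tau\ge0$, the path $x$ is bounded and Lipschitz, so $\int|m-x|^2d\tau<\infty$. Near a noncritical point, $|m-x|$ is bounded below for large $u$. Thus every limit point is critical. The limit set is connected, so it is one point. ∎

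For a finite set $F$, write $\Lambda_F(\xi)=\log\sum_{a\in F}e^{\langle\xi,a\rangle}$.

**Lemma 2.** *Let $0$ be a critical point that is not an atom, and put $N=N(0)$ and $V=\operatorname{span}N$.*

1. *The point $0$ lies in the relative interior of $\operatorname{conv}N$. Hence $\Lambda_N$ has a minimizer $\xi_0\in V$. Let $\lambda>0$ be the least eigenvalue of its Hessian on $V$ there.*
2. *For every $\eta\in V^\perp$, some trajectory has $y\to\eta$.*
3. *If $T_{\rm FM}(z)=0$, then $\xi_V\to\xi_0$ and $N\subset S(z)\subset V$. The derivative of $\xi(s)$ in $z$ along $V^\perp$ is $O(e^{\lambda s/4})$.*

*Proof.* Let $F$ be the vertex set of the smallest face of $\operatorname{conv}N$ containing $0$. Until we know that $F=N$, define $V,\xi_0,\lambda$ from $F$. Choose $\ell\perp V$ with $\langle\ell,a\rangle\ge1$ on $N\setminus F$.

*Existence.* Take $\eta=0$, or any $\eta\in V^\perp$ if $F=N$. The curve $\hat y=\eta+(\xi_0-2\ell\log u)/u$ solves (1) up to an error that is integrable at infinity. Solve (1) backward from $\hat y(U)$ and let $U\to\infty$. By monotonicity we obtain a solution with $y\to\eta$.

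*Bounded trajectories.* Suppose $y$ is bounded. Atoms outside $N$ then have exponentially small weight. Differentiating (2) gives $\frac d{ds}|\dot\xi|\ge-O(s^{-3/2})$, so $|\dot\xi|$ converges. With $r=\operatorname{dist}(0,\mathcal A)$, the quantity $\log\sum_ae^{\langle\xi,a\rangle-s(|a|^2-r^2)}$ is $O(\sqrt s)$ and has derivative $|\dot\xi|^2+o(1)$. Hence $m\to0$. Pairing with $\ell$ shows that the weight outside $F$ tends to zero. It follows that $\xi_V\to\xi_0$.

*Nearby cells.* A perturbation $\Delta$ of this $\xi$ obeys $\dot\Delta=H\Delta+\mathcal R(s,\Delta)$, where $H=\nabla^2\Lambda_F(\xi_0)$ and $\mathcal R(s,0)=0$. The Lipschitz constant of $\mathcal R$ is as small as we like for $s\ge s_0$ and small $\Delta$. Given $w\in V^\perp$ and $\omega\in V$, consider on $[s_0,T]$

$$\Delta_\perp(s)=w+\int_{s_0}^s\mathcal R_\perp\,ds',\qquad \Delta_V(s)=e^{H(s-T)}\omega-\int_s^Te^{H(s-s')}\mathcal R_V\,ds'.$$

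After cutting off $\mathcal R$, this is a contraction for each of the weights $e^{-\lambda s/4}$ and $e^{-3\lambda s/4}$. Therefore

$$|\Delta^{w,0}|\le C|w|e^{\lambda s/4},\qquad|\Delta^{w,\omega}-\Delta^{w,0}|\le2|\omega|e^{3\lambda(s-T)/4}.$$

Take $w=e^{-\lambda T/2}\hat w$ and small $\omega$, so that the cutoff is inactive.

For $a\in F$ and large $L$, the orbit of $\nabla\Lambda_F$ through $La$ converges backward to $\xi_0$. Choose $\xi_0+\omega$ on it. For large $T$, the perturbed trajectory is then trapped by $a$ shortly after time $T$. Its starting point $z_a\in K_a$ satisfies $z_a-z=O(e^{-\lambda T/2})$, and $z_a-z_{a'}=o(e^{-\lambda T/2})$ for $a,a'\in F$.

So $F\subset S(z)$, and the vectors $e^{\lambda T/2}(z_a-z)$ have a common subsequential limit $v$. It satisfies $\langle a-b,v\rangle\ge0$ for all $a\in F$ and $b\in S(z)$. Hence $v\in V^\perp$ and $\langle b,v\rangle\le0$.

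The $V^\perp$-component of $D_z\xi(s_0)v$ is $\hat w$, which was arbitrary. By linear algebra, every $v\in V^\perp$ arises in this way. This proves $S(z)\subset V$, and the bound on $\Delta^{w,0}$ gives the derivative bound.

*Conclusion.* Use the trajectory with $y\to0$. For $a\in N$, $\epsilon>0$ and large $u$, the point $y(u)+\epsilon a$ is trapped by $a$. By monotonicity, $a\in S(z)\subset V$. Thus $F=N$.

Finally, suppose only that $y/u\to0$. Then $y_\perp$ converges. If $|\xi_V|$ exceeded a large constant at a late time, it would grow linearly in $s$ by part 1, contradicting $\xi=o(s)$. So $y$ is bounded. ∎

In particular, $\{a,a'\}$ is an OT edge if and only if $N(\frac{a+a'}2)=\{a,a'\}$. Also, every OT polygon contains a polygon $N(c)$ whose circumcentre $c$ lies in its interior.

### 3.3 A planar model in complex time

Let $Q$ consist of at least three points of the unit circle, with no edge of $\operatorname{conv}Q$ through $0$. Put $\Lambda=\Lambda_Q$. The *model* and its invariant density are

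$$\dot\xi=\nabla\Lambda(\xi)+\frac\xi{2s},\qquad\Omega=s^{-1}\exp\Big(\Lambda(\xi)-s-\frac{\xi\cdot\xi}{4s}\Big).\tag{3}$$

Invariance follows from $\operatorname{tr}\nabla^2\Lambda+|\nabla\Lambda|^2=1$.

Call an edge $E$ *outer* if $0$ and $Q$ lie on the same side of it. Choose coordinates $\xi=(p,q)$ in which $E=\{(\pm\sigma,d)\}$ with $d>0$. Write the other points as $(x_a,d-\delta_a)$, and put $\delta_1=\min\delta_a>0$. For small $|p|$ and large $\operatorname{Re}q$,

$$\begin{aligned}\partial_1\Lambda&=\sigma^2p+g(q)+O(|p|^2+|p|e^{-\delta_1\operatorname{Re}q}),\\ \partial_2\Lambda&=d-\kappa e^{-\delta_1q}\big(1+O(|p|+e^{-\gamma\operatorname{Re}q})\big).\end{aligned}\tag{4}$$

Call $E$ *symmetric* if reflection in its bisector preserves $Q$. Then $g=0$. Otherwise let $(x_*,d-\delta)$ be the point without a mirror partner that has the least $\delta$. In that case $g=\frac{x_*}2e^{-\delta q}(1+O(e^{-\gamma\operatorname{Re}q}))$. Define

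$$B=\frac{\delta_1d}2,\qquad A=\sigma^2+\frac{\delta^2d^2}{\sigma^2+2\delta d}=\frac{(\sigma^2+\delta d)^2}{\sigma^2+2\delta d}.\tag{5}$$

Then $A>\sigma^2$ and $A-\frac34\sigma^2>B$. By the intersecting chords theorem, $\sqrt A$ is half the length of the chord through the unpaired point and the midpoint of $E$.

**The separating surface.** For a large *label* $v$ in the closed first quadrant, put $s_*=v^2/2$ and $q_0(u)=d\,u(u-v)$. We solve (3) through

$$p=-u\int_u^\infty e^{\sigma^2(u^2-w^2)/2}(\partial_1\Lambda-\sigma^2p)\,dw,\qquad q=q_0-u\int_u^\infty(\partial_2\Lambda-d)\,dw.\tag{6}$$

The path $\Gamma_u$ of integration runs from $u$ in direction $1-i$ to the real axis, and then to $+\infty$. Fix a large $T$ and a small $\theta>0$. We need two kinds of starting points:

- $s=s_*+t$ with $T\le t\le|v|^2/10$;
- $v=i\rho$ and $u=i\rho'+\tau$, with $\theta\rho\le\rho'\le\sqrt{\rho^2-2T}$ and $\tau\ge0$.

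Along $\Gamma_u$, $\operatorname{Re}w^2$ increases at rate at least $\gamma|w|$. On the diagonal part, $\operatorname{Re}q_0$ is affine with slope proportional to $2(\operatorname{Re}u+\operatorname{Im}u)-(\operatorname{Re}v+\operatorname{Im}v)$. For the listed points it follows that $\operatorname{Re}q_0$ either exceeds $\gamma|w|^2$ throughout, or increases at rate at least $\gamma|w|$ from a value above $dT/3$.

By (4), equation (6) is therefore a contraction in the supremum norm of $(p,q-q_0)$, and

$$|p|+|q-q_0|=O(\omega),\qquad\omega=e^{-\delta_1\operatorname{Re}q_0}+e^{-\gamma|u|^2}.$$

The solutions on different paths continue the same solution from the real axis. They are holomorphic in $v$, and the estimates persist when $v$ moves by $O(1/|v|)$. By Cauchy's estimate we may eliminate $v$ wherever $|u|\asymp|v|$. This gives an invariant surface $\mathcal W=\{p=f(s,q)\}$ with $f,\partial_qf=O(\omega)$.

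As $|v|\to\infty$, the curve $t\mapsto\xi(s_*+t)$ converges locally uniformly to the unique orbit of $\nabla\Lambda$ with $(p,q-dt)\to0$. We call this orbit the *separatrix* of $E$. In particular, $\mathcal W$ extends backward over any bounded range of $t$.

If $\tilde f$ is another such graph, the gap $\chi=f-\tilde f$ along a trajectory in $\mathcal W$ satisfies

$$\frac{\dot\chi}\chi=\partial_1^2\Lambda-\partial_q\tilde f\,\partial_1\partial_2\Lambda+\frac1{2s}+O(|\chi|)=\sigma^2+\frac1{2s}+O(\omega).\tag{7}$$

For an infinitesimal gap, Liouville's formula says that $\Omega\chi\,\partial_vq$ is conserved.

For real $s<0$, the model is real. So the complex conjugate $\overline{\mathcal W}$ is also invariant there. The next lemma measures the gap $\chi$ between $\mathcal W$ and $\overline{\mathcal W}$.

**Lemma 3.** *Let $v=i\rho$ with $\rho\to\infty$, so that $s_*\to-\infty$. At time $s_*+T$:*

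1. *If $E$ is not symmetric, then $\Omega\chi\,\partial_vq\doteq\kappa e^{(A-1)s_*}$. Moreover $|\chi|=e^{As_*+o(s_*)}$ and $\chi/|\chi|\to-i\operatorname{sign}x_*$. The last two statements also hold for labels $i\rho+o(1/\rho)$.*
2. *In all cases $\operatorname{Im}\xi$ is exponentially small, and $|\operatorname{Im}q|=e^{Bs_*+o(s_*)}$.*

*Proof.* The exponent $-\sigma^2w^2/2-\delta q_0(w)$ is stationary at the imaginary point $u_0=\delta dv/(\sigma^2+2\delta d)$. Evaluate (6) along the horizontal ray from $u_0$. All relative errors in (4) are exponentially small on it, so

$$p(u_0)\doteq-\frac{x_*}2u_0e^{-\delta q_0(u_0)}\int_0^\infty e^{-(\sigma^2+2\delta d)\tau^2/2}d\tau.$$

The right side is purely imaginary, so $\chi(u_0)\doteq2p(u_0)$. Transport $\chi$ up the imaginary axis by (7). Since $\int\omega|ds|$ is bounded, we get $|\chi|=e^{As_*+\sigma^2(s-s_*)+o(s_*)}$. Moving the label by $O(1/\rho)$ multiplies $\chi(u_0)$ by a factor $O(1)$, and moving it by $o(1/\rho)$ multiplies it by $1+o(1)$.

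The same computation for $q$ at $u=v/2$ gives $\operatorname{Im}q\doteq\kappa\rho e^{Bs_*}$. Beyond that point, $\operatorname{Im}p=O(|\chi|+|\operatorname{Im}q|)$ and

$$\tfrac d{ds}\operatorname{Im}q=\big(\tfrac1{2s}+O(\omega)\big)\operatorname{Im}q+O(\omega|\chi|).$$

The last term is negligible because $A-\frac34\sigma^2>B$. It is absent in the symmetric case, where $p=0$. This proves part 2. It also shows that the phase of $\chi$ changes by $o(1)$.

By Cauchy's estimate, $\partial_q\chi$ is exponentially small as well. So $\Omega\chi\,\partial_vq$ is conserved in the sense of $\doteq$. At $u_0$ we have $\Omega\doteq2s^{-1}e^{-\sigma^2s-d^2s_*}$ and $\partial_vq\doteq-d\,u_0$, which gives the stated value. ∎

We now connect the model to FM. Suppose $Q=N(0)$ lies on a unit circle about $0$ in a plane $V$. While $|y|/u$ is small, the component $\xi_V$ of a true trajectory obeys (3) up to an exponentially small error.

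**Lemma 4.** *Suppose a never-trapped trajectory has bounded $y_\perp$ at a late time $s$, with $\xi_V$ in a fixed compact set where $\nabla\Lambda\ne0$. After a bounded further time, $\xi_V$ is exponentially close to the surface $\mathcal W$ of one outer edge.*

We say that the trajectory *follows* that edge.

*Proof.* Along a nonconstant orbit of $\nabla\Lambda$, the speed does not decrease, so $|\xi|\to\infty$. If no atom becomes dominant, the orbit stays within bounded distance of the outer normal ray of an edge. That edge must be outer, and $\dot p=\sigma\tanh\sigma p+o(1)$ forces $p\to0$. So the orbit is a separatrix.

By compactness, the true trajectory is close to a separatrix and enters the region of (4). There $p$ must remain small, or the trajectory is trapped. The difference $p-f(s,q)$ grows at rate at least $\sigma^2/2$, up to exponentially small forcing, for a time $\gamma s$. It must therefore start exponentially small. ∎

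**First integrals.** Suppose now that $0$ is interior to $\operatorname{conv}Q$. The Hessian $H$ of $\Lambda$ at its minimizer $\xi_0$ has eigenvalues $\lambda_1\ge\lambda_2>0$ with $\lambda_1+\lambda_2=1$.

There is a solution $\xi^r=\xi_0+O(1/|s|)$ on $\Pi$. To obtain it, apply the contraction principle on rightward horizontal rays in a half-plane $\operatorname{Im}s\ge K_0$, and then flow down for a bounded time. Let $w$ solve the adjoint linearized equation along $\xi^r$.

If $\lambda_1=\lambda_2$, call every $w$ *admissible*. Otherwise, admissible solutions are those whose direction is within $O(1/|s|)$ of the $\lambda_2$-eigenvector. They form one complex line, found by solving the Riccati equation for the slope forward from $-\infty$. In both cases, a nonzero admissible $w$ has $|we^{\lambda_2s}|$ between two powers of $|s|$.

Put $\Delta=\xi-\xi^r$. From a point of $\Pi$, move up by $K_0$ and then left. A small $\Delta$ decays at rate nearly $\lambda_2$ or faster, while $\frac d{ds}(w\cdot\Delta)=O(|w||\Delta|^2)$. So the limit of $w\cdot\Delta$ defines a holomorphic first integral

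$$Z_w(s,\xi)=w(s)\cdot\Delta+O(|w(s)||\Delta|^2).\tag{8}$$

Let $\mathcal Z$ be the space of functions $Z_w+\text{const}$. It has two further properties.

First, on the negative axis $\mathcal Z$ is closed under conjugation. Indeed, replace $\xi^r$ by a real solution near $\xi_0$, and $w$ by $\nabla Z_w$ along it. The limit changes only by a constant, and the new admissible solutions form the complexification of a real space.

Second, if $\lambda_1=\lambda_2$, then $dZ_w\wedge dZ_{w'}$ is a constant multiple of $\Omega\,dp\wedge dq$. The ratio is a first integral, and along every trajectory it tends backward to its value on $\xi^r$.

### 3.4 Flat boundaries force local symmetry

**Proposition 5.** *Every OT polygon $S$ equals $N(c)$ for a point $c$ in its interior, and all its edges are symmetric. Thus $S$ is a rectangle or a dihedral orbit.*

*Proof.* By Lemma 2, $S$ contains a polygon $F=N(c)$ with $c$ in its interior. Normalize $F$ to the unit circle in a plane $V$. Let the *base trajectory* be one with $y\to0$. It starts at a point $z$ with $S(z)=S$. Its planar part is exponentially close to $\xi^r$, since both remain in a region where the flow expands.

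**Step 1: each wall follows an edge of $F$.** Points near $z$ on an open wall converge to the midpoint of an OT edge. Their planar parts therefore leave a small disc about $\xi_0$, transversally and at a late time. By Lemma 4 they follow an edge of $F$. By connectedness, the edge depends only on the wall.

Conversely, let $\{a,a'\}$ be an edge of $F$. At a late time, take a short arc of the exit circle across its separatrix, with $y_\perp=0$. Its ends are trapped by $a$ and $a'$. By monotonicity, it pulls back to an arc near $z$. So the edge is followed by a wall of $K_a$, and also by a wall of $K_{a'}$.

Each wall meets $z+V$ locally in a ray $z+\beta e$, $\beta>0$. Let $J$ be the derivative of $\xi$ in $\beta$ at $0$. By (P) and Lemma 2, $|J|=e^{\lambda_1s+o(s)}$, except that for $\lambda_1>\lambda_2$ there is one *slow line* in $V$ with exponent $\lambda_2$. Call an edge *fast* if a ray off the slow line follows it. If $\lambda_1=\lambda_2$, all edges are fast.

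**Step 2: for a fast edge, some nonzero $Z_w$ vanishes on $\mathcal W$.** Fix a small $\epsilon$ and write $\beta=e^{-(\lambda_1+\epsilon)s_1}$. As long as $\beta e^{\lambda_1s}$ is exponentially small, Gronwall's inequality shows that the deviation from the base trajectory is

$$\beta J(s)+O(\beta^2e^{2\lambda_1s+o(s)}).\tag{9}$$

It has size $e^{-\epsilon s_1+o(s_1)}$ at time $s_1$. The trajectory exits at time $s_*=(1+\epsilon/\lambda_1+o(1))s_1$. Between these times $Z_w$ changes by $O(e^{-(\lambda_2+\gamma)s_1})$, with $\gamma$ independent of $\epsilon$. By Lemma 4, passing to $\mathcal W$ costs no more than this.

If $\lambda_1>\lambda_2$, then (8) gives $|Z_w|e^{\lambda_2s_*}\le e^{-\epsilon(1-\lambda_2/\lambda_1)s_1+o(s_1)}$.

If $\lambda_1=\lambda_2$, then $w\cdot J_V$ converges exponentially fast to a number $P(w,e)$. The pairing $P$ is nondegenerate, because every nonzero $e\in V$ has exponent $1/2$. By (8) and (9),

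$$Z_w=\beta\big(P(w,e)+O(e^{-\epsilon s_1/2})\big).\tag{10}$$

Choose $w\ne0$ with $P(w,e)=0$.

In both cases, $Z_we^{\lambda_2s_*}$ on $\mathcal W$ is a polynomially bounded holomorphic function of $s_*\in\Pi$. It is exponentially small for large real $s_*$, all of which occur as $\beta\to0$. By (H1) it vanishes.

**Step 3: a fast edge is symmetric or has $A=\lambda_2$.** Suppose the edge is not symmetric, write $Z=Z_w$, and take $v=i\rho$. The conjugate $\bar Z\in\mathcal Z$ vanishes on $\overline{\mathcal W}$. Hence $|\bar Z|\le|\chi|e^{-\lambda_2s_*+o(s_*)}$ on $\mathcal W$.

If $Z$ and $\bar Z$ were independent modulo constants, (8) would give $|Z|+|\bar Z|=e^{-s_*/2+o(s_*)}$, a contradiction. So after rescaling $Z$, the difference $\bar Z-Z$ is constant, and

$$\bar Z-Z\doteq\chi\,\partial_pZ.\tag{11}$$

The gradient of $Z$ is normal to the graph of $f$, so $|\partial_pZ|=e^{-\lambda_2s_*+o(s_*)}$. By Lemma 3, the constant is nonzero and $A=\lambda_2$.

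**Step 4: the case $\lambda_1=\lambda_2=1/2$.** Suppose an edge is not symmetric. Choose a real $Z'\in\mathcal Z$ independent of $Z$ modulo constants. Evaluate $dZ\wedge dZ'$ on $(\chi,0)$ and $\partial_v\xi$. By (11) and Lemma 3, $\partial_vZ'\doteq\kappa e^{-v^2/4}$ for imaginary $v$. By (H1) this is an exact identity. So the value of $Z'$ at label $i\rho$ is

$$\text{const}+i\kappa\int_0^\rho e^{t^2/4}dt.$$

Since $\operatorname{Im}\xi$ is exponentially small, $\operatorname{Im}Z'=o(|Z'|)$. Hence $i\kappa$ is real. The real coordinates $Z+\bar Z$ and $Z'$ thus have bounded imaginary parts. It follows that $|\operatorname{Im}\xi|\le e^{s_*/2+o(s_*)}$. Lemma 3 gives $B\ge1/2=A$, contradicting (5).

So all edges of $F$ are symmetric. By (10), distinct rays cannot follow the same edge. Hence $S$ has as many edges as $F$, and $S=F$.

**Step 5: the case $\lambda_1>\lambda_2$.** By (9), a ray off the slow line enters a narrow cone about the top eigenvector. This cone is forward invariant near $\xi_0$. So a fast separatrix is one of the two branches of the strong unstable manifold, and there are at most two fast edges. By Step 3, each is symmetric or has $d^2>1-A=\lambda_1$.

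At most two wall rays lie on the slow line. If two edges are not fast, each is followed by exactly one wall, which by Step 1 is dual to it. These two edges are then parallel. So $F$ is either a triangle with exactly two fast edges, or a trapezoid with fast legs.

In a triangle, a symmetric fast edge would make the other two edges both fast or both not fast. So two edges have $d^2>1/2$. The triangle then has two angles below $\pi/4$ and is obtuse, which is impossible.

In a trapezoid, place the parallel sides at heights $\sin\alpha>0$ and $-\sin\alpha'<0$. At $\xi_0$ the mean is zero, so the vertical variance is $\sin\alpha\sin\alpha'$. For a leg,

$$d^2=\cos^2\tfrac{\alpha+\alpha'}2\le1-\sin\alpha\sin\alpha'\le\lambda_1.$$

So the legs are symmetric and $F$ is a rectangle. Its long sides are OT edges and its short sides are fast.

**Step 6: the short sides are OT edges too.** Suppose the short side $E=\{a,a'\}=\{(\pm\sigma,d)\}$ is not. Move from $c$ toward its midpoint. By Lemma 2, there is a first point $c'$, strictly before the midpoint, where further atoms become nearest. Put $Q=N(c')$. The new atoms have second coordinate larger than $d$.

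*A second planar model.* A wall ray following $E$ has $y=(0,d\,u-R,0)+O(1/u)$, for some large $R$, while $a$ and $a'$ dominate. In coordinates centred at $c'$, the new atoms have relative weight $O(e^{\gamma q})$ for $q<0$. So the trajectory reaches a bounded value of $\xi$ at a late time $s'$.

Adding a small fixed multiple of $b-c'$ to $y$ then traps it at any chosen $b\in Q$. By monotonicity, $Q\subset S$. Thus $Q$ is planar and lies on the minor arc cut off by $E$. The argument of Step 1 shows that each wall following $E$ goes on to follow an outer edge of $Q$, and that every outer edge is followed.

*The gap in real time.* Let the rays $e_\pm$ follow the two outer edges adjacent to $E$. They lie on the same side of the slow line, so we can scale them to make $e_+-e_-$ slow. Start from $z+\beta(e_-+\vartheta(e_+-e_-))$ with $0\le\vartheta\le1$, and put $Y=\beta^{-1}\partial_\vartheta y$. Then $\dot Y=\Sigma Y$. Use a subscript $0$ for $\beta=0$. By (P),

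$$Y_0=\kappa e^{\sigma^2s}\big((1,0,0)+O(e^{-\gamma s})\big).$$

Up to time $s_2=(1-\epsilon)s'$, the product structure of the rectangle gives

$$\Sigma=\operatorname{diag}(\sigma^2\operatorname{sech}^2\sigma p,\ d^2\operatorname{sech}^2dq,\ 0)+O(e^{-\gamma s}),$$

also after one derivative in $\xi$. Before the exit, the deviation from the base trajectory is at most $\beta e^{d^2s+o(s)}$, and its $p$-component is exponentially smaller. Hence $(\Sigma-\Sigma_0)Y_0=O(\beta e^{(d^2+\sigma^2-\gamma)s})$. The propagator grows at rate at most $d^2$, so $Y-Y_0=O(e^{(\sigma^2-\gamma)s})$ at the exit.

This bound persists up to $s_2$. Indeed, the second diagonal entry is integrable after the exit, and $p$ is exponentially small. The latter holds for $\vartheta=0,1$ because these trajectories are never trapped, and in between because the first component of $Y$ keeps its sign.

Let $\Phi$ be the Gaussian distribution function and $\bar\Phi=1-\Phi$. The rectangle model conserves $\Phi(y_2-ud)+\Phi(y_2+ud)-1$. Evaluate it after the exit, and also at $(1-\epsilon)$ times the exit time, where $y_2\doteq\kappa\beta e^{d^2s}$. This gives $\bar\Phi(R)\doteq\kappa\beta$. At time $s_2$ we conclude that

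$$(y_1^+-y_1^-)e^{-\sigma^2s_2}\doteq\kappa\bar\Phi(R),\qquad\kappa\in\mathbb R,\tag{12}$$

and that the other components of $y^+-y^-$ are exponentially smaller.

*The gap in complex time.* Rescale $Q$ to the unit circle about $c'$. This leaves $y_1$, $R$ and $\sigma^2s$ unchanged. Now let $d$ be the distance from $c'$ to $E$, and write $R=dv$.

In backward time, the two separatrices tend to $q=-\infty$, $p=0$. Continue their surfaces in direction $-1+i$ to the imaginary $u$-axis, and then upward. Along these paths, both $\operatorname{Re}u^2$ and $\operatorname{Re}q_0$ decrease at rate at least $\gamma|u|$. So $p$ contracts and the new atoms give an integrable forcing $O(e^{\gamma\operatorname{Re}q})$. The estimates of Section 3.3 then yield graphs $f_\pm$, whose trajectories are labelled by $q-q_0\to0$. By (7), the limit

$$G(v)=\lim\frac{f_+-f_-}{ue^{\sigma^2s}}$$

exists and is holomorphic, with $|G|\asymp|e^{-\sigma^2v^2/2}/v|$.

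For real $v$, the quotient at time $s_2$ is $\doteq G(v)$. The model gap at that time is $e^{-O(\epsilon)s'}$. By Lemma 4 and backward monotonicity, the true trajectories lie within $e^{-\gamma s'}$ of the graphs, with $\gamma$ independent of $\epsilon$. So (12) gives $G(v)\doteq\kappa\bar\Phi(dv)$.

Comparing sizes gives $\sigma=d$. The ratio $G(v)/\bar\Phi(dv)$ is then bounded in the quadrant, and (H1) makes it constant. In particular $\operatorname{Re}G(i\rho)=\kappa/2$.

On the other hand,

$$2\operatorname{Re}G(i\rho)=\lim\frac{\chi_+-\chi_-}{ue^{\sigma^2s}},$$

where $\chi_\pm$ are the gaps between the two surfaces and their conjugates. For each of our two outer edges, all remaining atoms of $Q$ lie on one side of its bisector, and the sides are opposite for the two edges. The limiting real flow preserves orientation. So Lemma 3 shows that $\chi_+$ and $\chi_-$ have opposite limiting phases and cannot cancel.

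The chords defining their exponents $A_\pm$ lie in the cap cut off by $E$, so $A_\pm<\sigma^2$. Therefore $|\operatorname{Re}G(i\rho)|\ge e^{(A_+-\sigma^2)s_*+o(s_*)}\to\infty$, a contradiction.

All four sides of $F$ are thus OT edges, and $S=F$. ∎

The proof also shows that each wall follows its own dual edge.

### 3.5 Distant atoms must respect the symmetry

Fix an OT edge $E$ whose bisecting hyperplane is not a mirror of $\mathcal A$. Call an atom *unpaired* if its reflection in that hyperplane is not an atom.

Let $F\supset E$ be an OT polygon, normalized as in Section 3.3. Write the atoms as $a=(x_a,d-\delta_a,t_a)$ with $t_a\in V^\perp$. Let $\mathcal U$ be the set of unpaired atoms nearest to the centre of $F$. They satisfy $|a|^2=1+\mu$ for some $\mu>0$.

**Lemma 6.** *Suppose that (i) $\delta_a>0$ on $\mathcal U$, or (ii) $\delta_a\ge0$ on $\mathcal U$ with equality for exactly one atom. Then either $F$ is a rectangle and (ii) holds, or $F$ is a nonregular hexagon and $E$ is one of its shorter edges.*

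*Proof.* By Proposition 5, $\xi_0=0$ and $H=\operatorname{diag}(1-\lambda,\lambda)$. Here $\lambda=d^2$ for a rectangle, and $\lambda=1/2$ otherwise. The model surface is $p=0$. On it, the construction (8) gives a first integral

$$\zeta=u^{-1}e^{-\lambda s}q\,(1+O(q)).$$

At label $v$ it equals $(\kappa+o(1))v^{-1}e^{-\lambda s_*}$. We regard $q$ as a function of $(s,\zeta)$.

**The linear response.** Fix $\eta\in V^\perp$. To leading order, the atoms of $\mathcal U$ displace the surface by the decaying solution $p^\eta$ of

$$\dot p=\Big(\partial_1^2\Lambda(0,q)+\frac1{2s}\Big)p+e^{-\mu s-\Lambda(0,q)}\sum_{\mathcal U}x_ae^{(d-\delta_a)q+u\langle\eta,t_a\rangle}.$$

By Liouville's formula, $\Omega\,\partial_\zeta q$ is an integrating factor. So $\Omega p^\eta\partial_\zeta q=-I$, where

$$I(s,\zeta)=\int_s^\infty j\,ds,\qquad j=\frac{\partial_\zeta q}s\sum_{\mathcal U}x_ae^{(d-\delta_a)q+u\langle\eta,t_a\rangle-(1+\mu)s-q^2/4s}.$$

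Take a large integer $M$ and put $\nu=(M+1)\lambda-1-\mu>0$. While $q$ is small, Cauchy's estimate gives $|\partial_\zeta^Mj|\le e^{\nu\operatorname{Re}s+O(|u|)}$. Along the outgoing path $\Gamma_u$, the integrand decays exponentially, because $\delta_a\ge0$. So

$$\Theta(v)=\int_{-\infty}^\infty\partial_\zeta^Mj\,ds$$

is holomorphic, with $|\Theta|\le e^{\nu\operatorname{Re}s_*+O(|v|)}$. The path here joins the leftward path used for (8) to $\Gamma_u$. We claim that $\Theta=0$.

**Comparison with the true wall.** Take a base trajectory with $y\to\eta$, and the ray $z+\beta e$ in the wall of $E$. Along the segment from the centre of $F$ to the midpoint of $E$, atoms outside $F$ are strictly farther away than the endpoints of $E$. Their weights therefore remain exponentially small. Since $p$ stays small and its equation is expanding, $p=O(e^{-\gamma s})$, uniformly for small real $\beta\ge0$.

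We next show that $p$ stays small for *complex* $|\beta|\le\beta_0e^{-(\lambda+\epsilon)s}$, and that $(q,\xi_\perp)$ deviates from the base trajectory by at most $|\beta|e^{\lambda s+o(s)}$. If $\lambda\ge1/2$, this is (9).

Otherwise $F$ is a rectangle, and we induct over unit time intervals. Start at a late time, with $\beta_0$ small. Suppose that $|p|$ has stayed below a small constant on these discs so far. Schwarz's lemma bounds its deviation by $C|\beta|e^{(\lambda+\epsilon)s}$. It enters the other equations with a coefficient $O(e^{-\gamma s})$, so their bound follows when $\epsilon<\gamma$. By (H2) and the estimate for real $\beta$, $p$ is exponentially small on the disc belonging to half a time unit later. The previous step covers that half unit, and bounded-time growth covers the following unit, which closes the induction.

Also $|\partial_\beta q|=e^{\lambda s+o(s)}$ at $\beta=0$, by (P) and (10). So at time $s$, the ray defines a holomorphic graph $p=f(q)$ over $|q|<e^{-3\epsilon s}$, with $|f|\le1$.

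For real $q\asymp h:=e^{-4\epsilon s}$, we have

$$f(q)=p^\eta(s,q)+O(e^{-(\mu+\gamma)s}),\tag{13}$$

with $\gamma$ independent of small $\epsilon$. To see this, solve the true $p$-equation backward from infinity, with forcing equal to the first component of $m$ at $p=0$. Paired atoms cancel exactly in this forcing. The true $q$ and $y_\perp$ differ from their model values by exponentially small amounts, since only $O(\epsilon s)$ time remains before the exit. So the atoms of $\mathcal U$ contribute $p^\eta$ up to the stated error.

Consider any other unpaired atom, with $|a|^2=1+\mu_a$ and $\mu_a>\mu$. At later times $s''$ we have $q\le2d(s''-s)+O(1)$. Lemma 2 at the midpoint of $E$ gives $\mu_a+2d\delta_a>0$. Hence this atom contributes at most $e^{-\mu_as+o(s)}$. This proves (13).

Apply (H2) to $f-p^\eta$ on a disc about $h$. Then (13), with $\gamma/2$, holds on a complex disc of radius comparable to $h$. The trajectory through $q=h$ has $s_*=(1+4\epsilon/\lambda+o(1))s$. Cauchy's estimates for $f$ and for the error give

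$$|\partial_\zeta^MI|\le e^{\nu s_*+O(\epsilon)s}\big(e^{(\mu-M\epsilon)s}+e^{-\gamma s/2}\big),$$

where the constant in $O(\epsilon)$ does not depend on $M$. Choose $\epsilon$ small and then $M$ large. The remaining part of $\Theta$ is at most $e^{\nu s+o(s)}$. So $\Theta e^{-\nu s_*}$ is exponentially small for real labels, and (H1) proves the claim.

**Evaluation at imaginary labels.** Put $\delta=\min_{\mathcal U}\delta_a$. The atoms attaining it have distinct $t_a$, because they are unpaired and have equal norms. Differentiate $\Theta=0$ at $\eta=0$, $k$ times in a direction $\eta_0$. This replaces $e^{u\langle\eta,t_a\rangle}$ by $u^k\langle\eta_0,t_a\rangle^k$. We can choose $k$ and $\eta_0$ so that $\sum_{\delta_a=\delta}x_a\langle\eta_0,t_a\rangle^k\ne0$. In case (ii), take $k=0$.

Take $\zeta$ purely imaginary, so that $q$ is real for $s<0$. By Lemma 3 and (H2), the label is $v\doteq i\rho$, and $v'(\zeta)$ is real up to an exponentially small relative error. The quantity $i^{1-k}j$ is real for $s<0$. Hence

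$$\mathcal P(\zeta)=\operatorname{Im}\big(i^{1-k}I(s,\zeta)\big)$$

does not depend on $s$. Since $\Theta=0$, it is a polynomial in $|\zeta|$.

Put $L_a=\sigma^2+\mu+2d\delta_a$. On a horizontal ray from $u=i\rho'$, with $\rho'/\rho$ fixed in $(0,1)$, we have, term by term,

$$j\,ds\doteq-2d\,v'(\zeta)\,u^k\sum_{\mathcal U}x_a\langle\eta_0,t_a\rangle^ke^{-L_au^2/2+\delta_ad\,uv-d^2v^2/2}\,du.$$

Let $L=\sigma^2+\mu+2d\delta$. If $\delta>0$, start at the stationary point $\rho'=\delta d\rho/L$. If $\delta=0$, take $\rho'/\rho$ small and move the contour of the leading Gaussian term to the real axis. The errors are negligible there, since their exponents are linear in $\rho'/\rho$ and the loss is quadratic. In both cases,

$$\mathcal P\doteq v'(\zeta)\,P_k(\rho)\,e^{-d^2(1-\delta^2/L)s_*},$$

where $P_k$ is a nonzero real polynomial. Comparing growth rates gives

$$(\deg\mathcal P+1)\lambda=d^2(1-\delta^2/L).$$

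For a rectangle, $\lambda=d^2$ forces $\delta=0$, as claimed.

Otherwise $\lambda=1/2$, and $\mathcal P$ must be constant. Then $\zeta'(v)\doteq\kappa P_k(-iv)e^{-v^2/4}$ on the imaginary axis, with $\kappa$ real. By (H1), equality holds. So $\operatorname{Re}\zeta(i\rho)$ is constant, and $|\operatorname{Im}q|\le e^{s_*/2+o(s_*)}$. Lemma 3 now gives $\delta_1d\ge1$.

Let $E$ and its neighbouring edges subtend arcs $2\alpha$ and $2\alpha'$. Then $\alpha+\alpha'=2\pi/|F|$ and

$$\delta_1d=\cos\alpha\,\big(\cos\alpha-\cos(\alpha+2\alpha')\big).$$

This is below 1 whenever $\alpha+2\alpha'\le\pi/2$. That covers $|F|\ge7$, and $|F|=6$ with $\alpha\ge\pi/6$. For the regular triangle and pentagon, it equals $3/4$ and $(5+\sqrt5)/8$. Only the shorter edge of a hexagon remains. ∎

**Proposition 7.** *If the bisector of an OT edge $E$ is not a mirror of $\mathcal A$, then every OT polygon containing $E$ is a rectangle, and the line through $E$ contains a third atom.*

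*Proof.* First assume that $E$ is not a shorter edge of any OT hexagon. Let $o$ be its midpoint, and let $a_*$ be an unpaired atom nearest to $o$. For any OT polygon $F\supset E$ with centre $c$,

$$|a-c|^2=|a-o|^2-2d\delta_a+d^2.$$

So every $a\in\mathcal U$ has $\delta_a\ge\delta_{a_*}$. Equality is possible only if $a$ is also nearest to $o$.

Modulo the line of $E$, the tangent cone of $\operatorname{conv}\mathcal A$ at $o$ is generated by the vectors $c-o$ of these polygons. If $a_*$ were off the line, some $F$ would therefore have $\delta_{a_*}>0$. This contradicts Lemma 6.

So $a_*$ lies on the line, and it is unique. For every $F$, condition (i) or (ii) then holds, and $F$ is a rectangle.

Finally, suppose $E$ lies in a hexagon. Among OT edges that share its bisector and lie in a hexagon, choose a longest one. It is not a shorter edge of any hexagon, because the opposite edge would be longer and have the same bisector. This contradicts the first part. ∎

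### 3.6 From boundaries to products

We finish the proof of necessity. We may assume that $\mathcal A$ has centroid $0$ and spans $\mathbb R^n$, with $n\ge2$. Let $W$ be the finite group generated by those reflections in bisectors of OT edges that preserve $\mathcal A$. By uniqueness, $\varphi$ is $W$-invariant. The walls of these edges therefore lie in their mirrors, which pass through $0$.

Consider any other wall. By Proposition 7, each junction bounding it is dual to a rectangle. So the wall continues straight across the junction, to a wall whose edge has the same bisector and length. These walls fill a complete hyperplane, which we call a *cut*. Other walls meet a cut in codimension two only at right angles. In particular, any two cuts are parallel or orthogonal.

**Each cut is parallel to a cut that misses $0$.** Far along a generic direction within the cut, we find a wall dual to a segment of an edge of $\operatorname{conv}\mathcal A$. By Proposition 7, this hull edge carries at least three atoms. It thus produces walls in two distinct parallel hyperplanes. One of them misses $0$, so it is a cut.

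**Removing the cuts.** Let $\ell_P$ be the edge length belonging to a cut $P$, and put

$$\psi(z)=\varphi(z)-\sum_P\frac{\ell_P}2\operatorname{dist}(z,P).$$

This function is piecewise affine, convex and $W$-invariant. Its gradient jumps only across mirror walls. Up to a constant, it is therefore the support function of a polytope whose adjacent vertices are exchanged by reflections in $W$. The vertices form a single $W$-orbit.

**Mirrors are compatible with cuts.** Take a cut $\{\langle z,e\rangle=b\}$ with $b>0$. Suppose a wall $\mathcal C$ of $\psi$ has a normal that is neither parallel nor orthogonal to $e$. The set $\mathcal C$ is a cone and cannot cross the cut. Hence $\langle z,e\rangle\le0$ on $\mathcal C$.

Let $W_0$ be the irreducible factor of $W$ containing the reflection in $\mathcal C$, acting on the subspace $U_0$. The cone $\mathcal C$ is invariant under translation by $U_0^\perp$, so $e\in U_0$. The orbit $W_0e$ sums to zero, and any two of its vectors are parallel or orthogonal. It therefore contains $-e$. So $\{\langle z,e\rangle=-b\}$ is also a cut. This forces $\mathcal C\subset e^\perp$, a contradiction.

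Let $e_1,\dots,e_k$ be the distinct normal directions of the cuts. They are mutually orthogonal. Every generating reflection of $W$ has its normal parallel to some $e_j$ or orthogonal to all of them. Consequently

$$\varphi(z)=\sum_{j=1}^k\varphi_j(\langle z,e_j\rangle)+\psi_0(z_\perp),$$

where $\psi_0$ is the support function of a reflection-group orbit in the orthogonal complement. The atoms are exactly the values of $\nabla\varphi$. They form the product described in the theorem. ∎

## 4. Examples

The theorem turns the comparison of routings into a finite geometric check. In the plane, FM equals OT exactly for collinear sets, rectangular grids with arbitrary spacings, and dihedral orbits. All datasets in the table have equal weights.

| Dataset | FM = OT? |
|---|---|
| Vertices of a Platonic solid | Yes |
| All coordinate permutations of a fixed vector | Yes |
| A regular polygon times any finite subset of an orthogonal line | Yes |
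| A triangle that is not equilateral | No |
| A regular hexagon together with its centre | No |
| Vertices of the snub cube | No |
| Any noncollinear set with distinct pairwise distances | No |

The hexagon with its centre shows that many mirrors do not suffice. The snub cube shows that a transitive symmetry group does not suffice either. For the four-atom family of [1], with one vertex rotated by $0<|\theta|<\pi/4$, we obtain $D>0$ and $\Delta C>0$ without their hypotheses A1–A3.

## 5. Conclusion

For standard Gaussian noise and an equally weighted finite dataset, exact FM is optimal precisely on orthogonal products of collinear sets and reflection-group orbits. On all other such datasets, no coupling can both minimize the transport cost and reproduce the FM routing. The cost and routing objectives compared in [1] are then in strict conflict. The theorem does not estimate the size of this conflict, and it leaves unequal weights open.
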